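# Testing the Number of Relevant Features with $\exp(\Theta(k^{1/3}))$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy linear measurements are needed, regardless of the dimension, to decide whether a vector is $k$-sparse or $\varepsilon$-far from $k$-sparse. For features that are uniform signs or uniform on an interval, Chen, De and Servedio (2020) proved an upper bound of roughly $(k/\varepsilon)^{O(k)}$ and asked for the optimal dependence on $k$. We show that, with Gaussian noise, the sample complexity is
$$\exp\Big(\Theta\big(k\log(1+(k\varepsilon)^{-2/3})\big)\Big),$$
which is $\exp(\Theta(k^{1/3}))$ for fixed $\varepsilon$. We also find the minimax rate for estimating the distance to sparsity. For every other non-Gaussian sub-Gaussian feature distribution and fixed $\varepsilon$, we determine the logarithm of the sample complexity up to factors polylogarithmic in $k$. The exponent $1/3$ holds for all finitely supported distributions, but it is not universal.

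## 1 Introduction

Whether a sparse model is appropriate is usually decided by fitting one. With $n$ candidate features, of which $k$ may matter, fitting takes on the order of $k\log n$ samples. The factor $\log n$ pays for finding the relevant features. An analyst who only wants to know how many there are might hope to avoid it.

For example, let the features be independent random signs. A label that depends on one feature has a bimodal distribution when the noise is small, whereas a label that depends weakly on many features is nearly Gaussian. The labels alone therefore carry information about sparsity, and this information does not fade as $n$ grows. Chen, De and Servedio (2020) turned this observation into a test whose sample size is independent of $n$. In Section 2.5 of their paper they ask for the optimal dependence on $k$, naming the uniform distributions on $\{-1,1\}$ and $[0,1]$.

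We answer this question with matching bounds: $N$ samples can count up to order $(\log N)^3$ features, and no further. Informally, $N$ labels determine about $\log N$ power sums of those squared coefficients that are at most $1/\log N$. Polynomials of degree $\log N$ resolve a $1/\log^2N$ fraction of an interval near its endpoint. Together these effects resolve squared coefficients down to $1/\log^3N$.

### 1.1 Problem Statement

Fix $\sigma>0$ and a sub-Gaussian random variable $X$ with variance one and any mean. Both are known. We observe $N$ independent pairs $(x,y)$ with
$$x\sim X^{\otimes n},\qquad y=\langle w,x\rangle+\sigma g,\qquad g\sim\mathcal N(0,1),$$
where $g$ is independent of $x$ and the unknown $w\in\mathbb R^n$ satisfies $\|w\|_2\le1$. Let $d_k(w)$ be the Euclidean distance from $w$ to the $k$-sparse vectors.

For $k\ge1$ and $0<\varepsilon\le1/4$, let $N^*(n,k,\varepsilon)$ be the least $N$ for which some test distinguishes $d_k(w)=0$ from $d_k(w)\ge\varepsilon$ with probability at least $9/10$. We seek the dimension-free sample complexity
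$$N^*(k,\varepsilon)=\sup_n N^*(n,k,\varepsilon).$$
Chen et al. use relative distance and assume that $\|w\|_2$ lies between two constants. Our upper bounds cover that setting by rescaling, and our lower bounds use only unit vectors.

We call $X$ *Lee–Yang* if it is not Gaussian and every zero of $t\mapsto\mathbb Ee^{tX}$ is purely imaginary. Uniform signs and uniform distributions on intervals are Lee–Yang, since $\cosh t$ and $\sinh(t)/t$ have only imaginary zeros.

We write $\kappa_j$ for the $j$th cumulant of $X$ and $\|p\|_I$ for the supremum of $|p|$ on $I$. Positive constants $c,C$ may change from line to line. They depend only on $X$ and $\sigma$ unless a subscript indicates otherwise.

### 1.2 Contributions

- For Lee–Yang features we determine $\log N^*(k,\varepsilon)$ up to constants, jointly in $k$ and $\varepsilon$ (Theorem 2.1).
- We show that the minimax error for estimating $d_k(w)$ is of order $\min\{1,\sqrt k/(\log N)^{3/2}\}$ for $k\ge\log N$. One estimator attains it for all such $k$ at once (Theorem 2.2).
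- For every non-Gaussian sub-Gaussian $X$ we characterize the sample complexity by a harmonic sum over the orders of its non-negligible cumulants (Theorem 3.1). The exponent of $k$ is $1/3$ for all finitely supported $X$, and every value $q/(q+2)$ with integer $q\ge2$ also occurs.
- We show that testing needs as many samples as recovery when $Ck^4\le n\le\exp(\mathrm{poly}(k))$ (Corollary 3.3).

### 1.3 Related Work

**Dimension-Free Sparsity Testing** The closest work is Chen et al. (2020). They observed that cumulants of the label reveal power sums of $w$, and we use this identity. Their bound is roughly $(k/\varepsilon)^{O(k)}$ for a class that includes our two main examples, and a tower of height $O(k)$ for general bounded $X$. Their lower bounds show that the assumptions of the model are needed, and leave the dependence on $k$ open. Bao et al. (2025) extend dimension-free testing to low-degree polynomials. Both papers hide relevant coordinates among many irrelevant ones, as we do in Appendix B.

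**Gaussian Features** Carpentier and Verzelen (2021) obtain minimax rates for sparsity testing under Gaussian designs. There the dependence on $n$ cannot be removed.

**One-Sided Inference** Minimizing a functional over a Kolmogorov–Smirnov ball goes back to Donoho (1988). Brennan, Korlakai Vinayak and Jamieson (2020) use this construction to count effects above a threshold in a mixture, and bound its error through the separation between distribution functions. We use the same construction and reduction in Section 2. Our task is to find the separation for weighted sums of independent variables.

**Polynomial Methods** Polynomial approximation and moment matching are standard tools for non-smooth functionals (Cai and Low, 2011; Wu and Yang, 2019). The counting inequality in Appendix A.3 follows the heavy–light tradeoff that Ferreira Pinto and Harms (2025) use for support size. Lemma A.3 is a pointwise Jackson estimate of a classical kind (DeVore and Lorentz, 1993). Appendix C uses the Blaschke product technique for Müntz polynomials (Borwein and Erdélyi, 1995).

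## 2 Estimating the Distance to Sparsity

Pair up the labels and form their $\lfloor N/2\rfloor$ differences. Let $\widehat F$ be the empirical distribution function of these differences, and let $F_v$ be the distribution function of one difference when the true vector is $v$. Define
$$\widehat d_k=\min\big\{d_k(v):\ \|v\|_2\le1,\ \|F_v-\widehat F\|_\infty\le r_N\big\},\qquad r_N=\sqrt{\frac{\log 20}{2\lfloor N/2\rfloor}}.$$
The feasible set is compact, and we put $\widehat d_k=0$ if it is empty. Our test rejects sparsity when $\widehat d_k>0$, that is, when the labels rule out every $k$-sparse vector.

Write $\Delta(v,w)=\|F_v-F_w\|_\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $w$ is feasible with probability at least $9/10$. On this event, for every $k$,
$$\widehat d_k\le d_k(w),\qquad\text{and}\qquad \widehat d_k=d_k(v)\ \text{ for some } v \text{ with }\Delta(v,w)\le2r_N. \tag{1}$$

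### 2.1 Main Results

**Theorem 2.1.** *Let $X$ be Lee–Yang and put $\Phi=k\log\big(1+(k\varepsilon)^{-2/3}\big)$. For all $k\ge1$ and $0<\varepsilon\le1/4$,*
$$c\,e^{c\Phi}\le N^*(k,\varepsilon)\le e^{C\Phi}.$$
*The lower bound holds for every sub-Gaussian $X$.*

There are two regimes. When $k\varepsilon\ge1$ we have $\Phi\asymp(k/\varepsilon^2)^{1/3}$. When $k\varepsilon\le1$ we have $\Phi\asymp k\log(2/(k\varepsilon))$.

**Theorem 2.2.** *Let $X$ be Lee–Yang and $N\ge3$. With probability at least $9/10$, simultaneously for all $k\ge\log N$,*
$$0\le d_k(w)-\widehat d_k\le C\min\Big\{1,\frac{\sqrt k}{(\log N)^{3/2}}\Big\}.$$
*For each such $k$, no estimator has error at most $c\min\{1,\sqrt k/(\log N)^{3/2}\}$ with probability $9/10$ for all $n$ and $w$.*

### 2.2 Separating the Label Distributions

By (1), the upper bounds reduce to deterministic statements about two vectors $v,w$ in the unit ball.

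**Proposition 2.3.** *Let $X$ be Lee–Yang.*

*(a) If $T\ge1$ is an integer and $\Delta(v,w)\le e^{-CT}$, then $|d_k(v)-d_k(w)|\le C\sqrt{k/T^3}$ for all $k\ge2T$.*

*(b) If $d_k(v)=0$ and $d_k(w)\ge\varepsilon$, then $\Delta(v,w)\ge\exp\big(-Ck\log(2+1/(k\varepsilon))\big)$.*

*Proof Sketch.* Cumulants expand the log moment generating function at zero. We expand it at $\sqrt T$ instead, which gives the power sums of $Tw_i^2/(1+Tw_i^2)$. This change of variable compresses the large coefficients, and so avoids a logarithmic loss in the exponent. We then compare $v$ and $w$ through suitable polynomials. Appendix A gives the full proof.

### 2.3 Indistinguishable Vectors

We state the lower bound in a form that also serves Section 3.

**Proposition 2.4.** *Let $\{1\}\subseteq\Lambda\subseteq\{1,\dots,L\}$, $\delta\in(0,1)$ and $\vartheta\ge0$ satisfy*

*(i) $\|p\|_{[0,1]}\le2\|p\|_{[\delta,1]}$ for all $p\in\operatorname{span}\{x^{j-1}:j\in\Lambda\}$;*

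*(ii) $|\kappa_{2j}|\le\vartheta$ for all $j\in\{1,\dots,L\}\setminus\Lambda$.*

*Put $R=8\varepsilon^2/(k\delta)$. If $k\ge20L$, $LR\le c$ and $n\ge Ck^4$, then*
$$N^*(n,k,\varepsilon)\ge c\min\Big\{\frac{\log n}{R},\ \big(\vartheta+(CLR)^L\big)^{-2/3}\Big\}.$$

*Proof Sketch.* By duality, (i) lets us replace many small coefficients by fewer large ones without changing the relevant power sums. The resulting multiplicities are real numbers. We round them to integers while preserving the power sums exactly, at the cost of $O(L)$ further coefficients. Placing the coefficients at random makes the features uninformative. Appendix B gives the full proof.

Markov's inequality $\|p'\|_{[0,1]}\le2(\deg p)^2\|p\|_{[0,1]}$ shows that the following choice always satisfies (i) and (ii):
$$\Lambda=\{1,\dots,L\},\qquad\vartheta=0,\qquad\delta=\frac1{4L^2},\qquad R=\frac{32\varepsilon^2L^2}{k}.\tag{2}$$

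### 2.4 Proof of Theorems 2.1 and 2.2

*Upper bounds.* Work on the event (1), and note that $r_N=O(N^{-1/2})$. Theorem 2.2 follows from Proposition 2.3(a) with $T=\lfloor c\log N\rfloor$. If this $T$ is zero, the claim is trivial.

The test accepts every $k$-sparse $w$. If it accepts a $w$ with $d_k(w)\ge\varepsilon$, then some $k$-sparse $v$ has $\Delta(v,w)\le2r_N$. Note that $\Phi\ge\log2$. When $k\varepsilon$ exceeds a large constant, $T=\lceil C(k/\varepsilon^2)^{1/3}\rceil$ is at most $k/2$, and part (a) excludes such a $v$ once $N\ge e^{C\Phi}$. Otherwise $k\log(2+1/(k\varepsilon))\le C\Phi$, and part (b) excludes it.

*Lower bounds.* Let $L=\lfloor c_0\min\{k,(k/\varepsilon^2)^{1/3}\}\rfloor$ for a small constant $c_0$. If $L\ge1$, apply Proposition 2.4 with (2) and let $n\to\infty$. Since $CLR\le e^{-1}\min\{1,k^2\varepsilon^2\}$, we get $N^*\ge ce^{c\Phi}$.

If $L=0$, then $k\le c_0^{-3}$ and $\Phi\le C\log(1/\varepsilon)$. Let $v,v'$ be unit vectors with disjoint supports, each having $k$ equal nonzero entries. Put $w=\sqrt{1-\varepsilon^2}\,v+\varepsilon v'$. Then $d_k(w)=\varepsilon$, and the Kullback–Leibler divergence between one sample from $v$ and one from $w$ is at most $C\varepsilon^2$. Hence $N^*\ge c/\varepsilon^2\ge ce^{c\Phi}$.

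For the lower bound in Theorem 2.2, take $\varepsilon=c_1\min\{1,\sqrt k/(\log N)^{3/2}\}$. Since $k\ge\log N$, concavity gives
$$\Phi\ge k\log\big(1+c_1^{-2/3}(\log N)/k\big)\ge\log(1+c_1^{-2/3})\log N.$$
For small $c_1$ this forces $N^*(k,\varepsilon)>N$. An estimator with error below $\varepsilon/2$ would give a test with $N$ samples, so none exists. $\square$

## 3 General Features and Finite Dimension

For general $X$ some cumulants may vanish, and the corresponding power sums of $w$ are then invisible. The following quantities measure the loss:
$$\Lambda_L=\{1\le j\le L:|\kappa_{2j}|\ge e^{-L}\},\qquad H(L)=\sum_{j\in\Lambda_L}\frac1j,\qquad K(L)=Le^{2H(L)}.$$
Let $L_k$ be the least integer $L\ge 1$ with $K(L)\ge k$.

**Theorem 3.1.** *Let $X$ be sub-Gaussian and not Gaussian, and fix $\varepsilon\in(0,1/4]$. For all sufficiently large $k$,*
$$\frac{cL_k}{\log k}\le\log N^*(k,\varepsilon)\le C_\varepsilon L_k\log^2k.$$
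*With the sample size in the upper bound, $\widehat d_k$ is within $\varepsilon$ of $d_k(w)$ with probability at least $9/10$.*

In particular, if $H(L)\sim\rho\log L$, then $\log N^*=k^{1/(1+2\rho)+o(1)}$.

**Corollary 3.2.** *Fix $\varepsilon\in(0,1/4]$.*

*(a) If $X$ has finite support, then $N^*(k,\varepsilon)=\exp(k^{1/3+o(1)})$.*

*(b) For each integer $q\ge2$ there is a sub-Gaussian $X$ with $N^*(k,\varepsilon)=\exp(k^{q/(q+2)+o(1)})$.*

Both results are proved in Appendix C. Proposition 2.4 also shows how large the dimension must be before counting becomes cheaper than recovery.

**Corollary 3.3.** *Fix $A>0$. If $k$ is sufficiently large and $Ck^4\le n\le\exp(k^A)$, then $N^*(n,k,\varepsilon)\ge c_Ak\log n$.*

*Proof.* Use (2) with a constant $L>3(A+1)/2$. Then $R\le C_A/k$, and both terms in Proposition 2.4 are at least $c_Ak\log n$. $\square$

## 4 Discussion and Future Work

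For Lee–Yang features, our bounds leave only the constant in the exponent undetermined. We do not know whether the logarithmic factors in Theorem 3.1 can be removed, and Theorem 2.2 does not give the estimation rate for $k<\log N$.

Our results concern sample size. The minimization defining $\widehat d_k$ is not a convex program, and we make no claim about its running time. The proofs also use light-tailed features and Gaussian noise, so other tail behavior may lead to other exponents.

## References

Bao, Y., De, A., Nadimpalli, S., Servedio, R. A., and White, N. Testing noisy low-degree polynomials for sparsity. arXiv:2511.07835, 2025.

Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Brennan, J., Korlakai Vinayak, R., and Jamieson, K. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

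Carpentier, A. and Verzelen, N. Optimal sparsity testing in linear regression model. *Bernoulli*, 2021.

Chen, X., De, A., and Servedio, R. A. Testing noisy linear functions for sparsity. *STOC*, 2020. arXiv:1911.00911.

DeVore, R. A. and Lorentz, G. G. *Constructive Approximation*. Springer, 1993.

Donoho, D. L. One-sided inference about functionals of a density. *Annals of Statistics*, 1988.

Ferreira Pinto Jr., R. and Harms, N. Testing support size more efficiently than learning histograms. *STOC*, 2025.

Friedland, O. and Yomdin, Y. An observation on the Turán–Nazarov inequality. *Studia Mathematica*, 2013.

Krein, M. G. and Nudel'man, A. A. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Nazarov, F. L. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

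Newman, C. M. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Communications in Mathematical Physics*, 1975.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proofs of separation results for Lee–Yang features

### A.1 Useful Lemmas

Write $a_i=w_i^2$ and $b_i=v_i^2$, each sorted in decreasing order and padded with zeros. Thus $d_k(w)^2=\sum_{i>k}a_i$ and $a_{k+1}\le1/k$. Abbreviate $\Delta=\Delta(v,w)$.

Let $X'$ be an independent copy of $X$, and define the entire function $\psi$ by $\psi(t^2)=\mathbb Ee^{t(X-X')}$. Sub-Gaussianity gives $|\psi(z)|\le e^{C|z|}$. By Hadamard's factorization theorem,
$$\psi(z)=e^z\prod_m(1+\beta_mz)e^{-\beta_mz},\qquad\sum_m|\beta_m|^2<\infty.$$
If $X$ is not Gaussian, then neither is $X-X'$ by Cramér's theorem, so the product is nonempty. Near zero, $\log\psi(z)=\sum_{j\ge1}\gamma_jz^j$, where $\gamma_1=1$ and
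$$\gamma_j=\frac{2\kappa_{2j}}{(2j)!}=\frac{(-1)^{j-1}}j\sum_m\beta_m^j\qquad(j\ge2).\tag{3}$$
Put $\Psi_a(z)=\prod_i\psi(a_iz)$, and define $\Psi_b$ likewise.

**Lemma A.1.** *For every sub-Gaussian $X$ and $z\in\mathbb C$, we have $|\Psi_a(z)-\Psi_b(z)|\le Ce^{C|z|}\sqrt\Delta$.*

*Proof.* Label differences are uniformly sub-Gaussian, so
$$|F_w(y)-F_v(y)|\le\min\{\Delta,2e^{-cy^2}\}\le\sqrt{2\Delta}\,e^{-cy^2/2}.$$
Insert this bound into the identity
$$e^{\sigma^2t^2}\big(\Psi_a(t^2)-\Psi_b(t^2)\big)=-t\int e^{ty}\big(F_w(y)-F_v(y)\big)\,dy.\qquad\square$$

For $T\ge1$, let $u(a)=Ta/(1+Ta)$.

**Lemma A.2.** *If $X$ is Lee–Yang and $P$ is a polynomial of degree at most $D$ with $P(0)=0$, then*
$$\Big|\sum_iP(u(a_i))-\sum_iP(u(b_i))\Big|\le e^{C(T+D)}\sqrt\Delta\,\|P\|_{[0,1]}.$$

*Proof.* All $\beta_m$ are positive. For real $z>0$ we have $\log\psi(z)\ge0$. Dividing by $z$ and letting $z\to\infty$ shows that $\beta_0:=1-\sum_{m\ge1}\beta_m\ge0$. This gives the representation of Newman (1975),
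$$\psi(z)=e^{\beta_0z}\prod_{m\ge1}(1+\beta_mz).$$
Hence $|\psi(z)|\ge1$ when $\operatorname{Re}z\ge0$, and $|\log\psi(z)|\le2|z|$ when $|z|\le1/2$.

Let $\beta_1=\max_{m\ge1}\beta_m$. The set
$$\Omega=\{\operatorname{Re}z\ge0,\ |z|\le2T/\beta_1\}\cup\{|z|\le1/2\}$$
is star-shaped about zero, and $|\Psi_b|\ge1/e$ on it. Define
$$U(z)=\sum_i\big[\log(1+a_iz)-\log(1+b_iz)\big],\qquad G(z)=\beta_0U'(0)z+\sum_{m\ge1}U(\beta_mz).$$
Both functions are analytic off $(-\infty,-1]$, and $e^G=\Psi_a/\Psi_b$. By Lemma A.1, $|e^G-1|\le\eta:=e^{CT}\sqrt\Delta$ on $\Omega$. We claim that, for a constant $J$,
$$\Big|\sum_iu(a_i)^j-\sum_iu(b_i)^j\Big|\le Cj2^jT^J\eta\qquad(j\ge1).\tag{4}$$
The left side is at most $T$, so we may assume $\eta\le1/2$. Continuity and $G(0)=0$ then give $|G|\le2\eta$ on $\Omega$.

Fix $J\ge2$ with $\sum_{m\ge1:\,\beta_m<\beta_1}\beta_m^J\le\beta_1^J/2$. By Cauchy's estimate, the Taylor coefficients of $G$ of order below $J$ are $O(\eta)$. So are those of $U$, since the two differ by fixed positive factors.

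Remove these terms to obtain $\widetilde G$ and $\widetilde U$. On $\Omega$ we have
$$\widetilde G(z)=\sum_{m\ge1}\widetilde U(\beta_mz),\qquad|\widetilde G(z)|\le C\eta|z|^J,$$
where the bound for $|z|\le1/2$ uses the Schwarz lemma. Let $S$ be the finite supremum of $|\widetilde U(z)|/|z|^J$ over $\beta_1\Omega\setminus\{0\}$. Isolating the terms with $\beta_m=\beta_1$ gives $S\le C\eta+S/2$. It follows that $|U|\le CT^J\eta$ on $\beta_1\Omega$.

This set contains the disc $|z-T|\le T/2$, and
$$U(T(1-\zeta))-U(T)=\sum_i\big[\log(1-u(a_i)\zeta)-\log(1-u(b_i)\zeta)\big].$$
Cauchy's estimate on $|\zeta|=1/2$ proves (4). The lemma follows because the coefficients of $P$ are at most $C^D\|P\|_{[0,1]}$ in absolute value. $\square$

The dimension is unbounded, so we need an approximation whose error vanishes linearly at zero.

**Lemma A.3.** *Let $T\ge1$ be an integer and $0<\omega\le\mu\le1/(2T)$. Suppose $f(0)=0$, $f'(0)=1$, $f'$ is $(1/\omega)$-Lipschitz, and $f'=0$ on $[2\mu,\infty)$. There is a polynomial $P$ of degree at most $3T$ such that*
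$$|P(u(a))-f(a)|\le\frac{C}{T^3\omega}\min\{a,\mu\}\qquad(a\ge0).$$

*Proof.* Let $A(\theta)=\tan^2(\theta)/T$, so that $u(A(\theta))=\sin^2\theta$. The function $g=f\circ A$ extends to an even $\pi$-periodic function with Lipschitz derivative. We claim that, almost everywhere,
$$|g''(\theta)-2/T|\le B\min\{\theta^2,\mu T\},\qquad B=\frac C{T^2\omega}.\tag{5}$$
By periodicity it suffices to consider $|\theta|\le\pi/2$. If $\tan^2\theta\le2\mu T\le1$, write
$$g''-2/T=f''(A)A'^2+(f'(A)-1)A''+(A''-2/T).$$
The three terms are at most $C\theta^2/(T^2\omega)$, $C\theta^2/(T^2\omega)$ and $C\theta^2/T$ in absolute value. Since $T\omega\le1$ and $\theta^2\le2\mu T$, this gives (5). If $\tan^2\theta>2\mu T$, then $g''=0$ and $\theta^2\ge c\mu T\ge c\omega T$, so (5) holds again.

Let $\mathcal J$ be the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin Tt/\sin t)^6$. Its second and fourth moments are $O(T^{-2})$ and $O(T^{-4})$. The convolution $g*\mathcal J$ equals $Q(\sin^2\theta)$ for a polynomial $Q$ of degree at most $3T$. Take $P=Q-Q(0)$.

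Put $g_0(\theta)=g(\theta)-\theta^2/T$ and $E=g_0*\mathcal J-g_0$. Convolution changes a quadratic only by a constant, so
$$P(\sin^2\theta)-g(\theta)=E(\theta)-E(0).$$
Taylor's formula, the symmetry of $\mathcal J$ and (5) give
$$|E(\theta)|\le CBT^{-2}\min\{\theta^2+T^{-2},\mu T\}.$$
Moreover $E$ is even, and (5) gives $|E''|\le CBT^{-2}$ on $|\theta|\le1/T$. Combining these facts,
$$|E(\theta)-E(0)|\le CBT^{-2}\min\{\theta^2,\mu T\}.$$
Finally, $\theta^2\le Ta$ when $a=A(\theta)$ and $|\theta|<\pi/2$. $\square$

### A.2 Proof of Proposition 2.3(a)

Let $h=T^{-3}$. By symmetry, assume $\tau:=d_k(w)^2\ge d_k(v)^2$. The claim is immediate if $\tau\le kh$. Otherwise put
$$\eta=\sqrt{kh/\tau}<1,\qquad\lambda=a_{k+1},\qquad\mu=\max\{\lambda,\tau/k\}\le1/k,\qquad\omega=\eta\mu.$$
Let $p=\lambda$ if $\lambda\le\tau/k$, and $p=\lambda-\omega$ otherwise. Define $f$ by $f(0)=0$, with $f'$ equal to one on $[0,p]$, decreasing linearly to zero on $[p,p+\omega]$, and zero afterwards. Its maximum is $f_\infty=p+\omega/2$.

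Since $f(b)\le\min\{b,f_\infty\}$, we have $\sum_if(b_i)\le kf_\infty+d_k(v)^2$. We also have
$$\sum_if(a_i)\ge kf_\infty+\tau-\eta\tau/2,$$
as the two cases show:

- If $\lambda\le\tau/k$, then $f(a_i)=a_i$ for $i>k$, and $f(a_i)\ge f_\infty-\omega/2$ for $i\le k$. Here $k\omega=\eta\tau$.
- If $\lambda>\tau/k$, then $f(a_i)=f_\infty$ for $i\le k$. For $i>k$, concavity gives $f(a_i)\ge a_if(\lambda)/\lambda=(1-\eta/2)a_i$.

Take $P$ from Lemma A.3. Both $\sum_i\min\{a_i,\mu\}$ and $\sum_i\min\{b_i,\mu\}$ are at most $k\mu+\tau\le2k\mu$. Replacing $f$ by $P\circ u$ therefore changes each sum by at most $Ckh/\eta=C\eta\tau$.

Also $\|P\|_{[0,1]}\le2\mu+Ch/\eta\le C$. When $\Delta\le e^{-CT}$, Lemma A.2 shows that the two sums of $P\circ u$ differ by at most $h\le\eta\tau$. Altogether,
$$d_k(w)^2-d_k(v)^2\le C\eta\tau=C\sqrt{kh}\;d_k(w).$$
Dividing by $d_k(w)+d_k(v)$ completes the proof. $\square$

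### A.3 Proof of Proposition 2.3(b)

Take $T=k$, and call the numbers $u(a_i)$ and $u(b_i)$ nodes. Put
$$S=\sum_{i>k}u(a_i)\ge k\varepsilon^2/2,\qquad p=u(a_{k+1})\le S,\qquad r=\min\{1,kS\}.$$
Since $p\le r$, at most $2k$ nodes exceed $r$. Let $Q(x)=\prod(1-x/z)$, with the product over those nodes $z$.

Let $m=5k$, and define the polynomial $W$ of degree $m-1$ by $W(\sin^2\theta)=\big(\sin m\theta/(m\sin\theta)\big)^2$. In the identity
$$m^2\csc^2m\theta=\sum_{l=0}^{m-1}\csc^2(\theta+l\pi/m),$$
some term with $l\ne0$ has its argument within $\pi/m$ of a multiple of $\pi$. That term is at least $m^2/\pi^2$. Hence $0\le W(x)\le(1+m^2x/\pi^2)^{-1}$ on $[0,1]$.

Set $P(x)=1-Q(x)W(x/r)$ and $\ell=\pi^2r/m^2\le S/(2k)$. Then $P(0)=0$, and $x/(x+\ell)\le P(x)\le1$ at every node. Thus $\sum_iP(u(b_i))\le k$, whereas
$$\sum_iP(u(a_i))\ge\frac{kp+S}{p+\ell}=k+\frac{S-k\ell}{p+\ell}\ge k+\frac13.$$
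The degree of $P$ is at most $7k$, and $\|P\|_{[0,1]}\le(C/r)^{7k}$. Since $r\ge\min\{1,k^2\varepsilon^2/2\}$, Lemma A.2 gives the claim. $\square$

## B Proof of Proposition 2.4 (Lower bound)

### B.1 Matching power sums with integer multiplicities

The rounding step uses a theorem of Markov (see Krein and Nudel'man, 1977), whose short proof we include.

**Lemma B.1.** *For measurable $\chi:[0,R]\to[0,1]$, there is a $\{0,1\}$-valued step function $\chi^*$ with at most $L$ jumps in $(0,R)$ such that $\int\chi^*x^j\,dx=\int\chi x^j\,dx$ for $0\le j<L$.*

*Proof.* The vectors $(\int\chi x^j\,dx)_{j=0}^L$ of all such functions form a compact convex set. Starting from the given vector, increase the last coordinate as far as possible. This reaches a boundary point, represented by some $\chi^*$. A supporting hyperplane gives a nonzero polynomial $q$ of degree at most $L$ such that $\chi^*$ maximizes $\int\chi q$. Therefore $\chi^*=\mathbf 1\{q>0\}$ almost everywhere. $\square$

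Let $a_0=\varepsilon^2/k\le R$. By (i), evaluation at $a_0$ has norm at most $2$ on $\operatorname{span}\{x^{j-1}:j\in\Lambda\}$ with the norm $\|\cdot\|_{[\delta R,R]}$. Duality and Carathéodory's theorem give at most $L+1$ distinct points $x_l\in[\delta R,R]$ and reals $c_l$ such that
$$\sum_l|c_l|\le2,\qquad\sum_lc_lx_l^{j-1}=a_0^{j-1}\quad(j\in\Lambda).$$
With $m_l=\varepsilon^2c_l/x_l$, this becomes
$$\sum_lm_lx_l^j=ka_0^j\quad(j\in\Lambda),\qquad\sum_l|m_l|\le k/4,\qquad\sum_l|m_l|x_l\le2\varepsilon^2.$$

Let $\xi(x)=\sum_lm_l\mathbf 1\{x<x_l\}$, and apply Lemma B.1 to $\chi=\xi-\lfloor\xi\rfloor$. The integer-valued function $\lfloor\xi\rfloor+\chi^*$ equals $\sum_zn_z\mathbf 1\{x<z\}$ almost everywhere, for finitely many $z\in(0,R]$ and integers $n_z$. Integrating against $jx^{j-1}$ gives
$$\sum_zn_zz^j=ka_0^j\qquad(j\in\Lambda).$$
The jump of $\lfloor\xi\rfloor$ at $x_l$ has size at most $|m_l|+1$. The function $\chi^*$ adds at most $L+1$ unit jumps, counting one at $R$. Using $k\ge20L$, $\varepsilon\le1/4$ and $LR\le1/12$, we obtain
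$$\sum_z|n_z|\le\frac k4+2L+2\le\frac k2-1,\qquad\sum_z|n_z|z\le2\varepsilon^2+4LR\le\frac12.$$

Let the list $b$ contain $n_z$ copies of each $z$ with $n_z>0$. Let the list $a$ contain $k$ copies of $a_0$, and $-n_z$ copies of each $z$ with $n_z<0$. The two lists have equal $j$th power sums for $j\in\Lambda$. In particular they have a common sum $s\le1/2$.

Turn each entry $z$ into two coordinates $\sqrt z$ and $-\sqrt z$. Add to both vectors two *padding* coordinates $\pm\sqrt{1/2-s}$. The list $b$ gives a $k$-sparse unit vector $v$. The list $a$ gives a unit vector $w$ with at most $3k$ nonzero coordinates. At least $2k$ of them have square $\varepsilon^2/k$, so $d_k(w)\ge\varepsilon$.

### B.2 The labels are close

Omit the padding coordinates. The two labels then have characteristic functions $e^{-\sigma^2t^2/2}\Psi_a(-t^2)$ and $e^{-\sigma^2t^2/2}\Psi_b(-t^2)$, where both $\Psi$ factors lie in $[0,1]$.

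Choose $C_1\ge1$ with $|\gamma_j|\le C_1^j$ for all $j$. The $j$th power sums of the lists agree for $j\in\Lambda$, and they differ by at most $R^{j-1}/2$ for every $j$. If $C_1Rt^2\le1/2$, expanding the logarithms and using (ii) gives
$$|\Psi_a(-t^2)-\Psi_b(-t^2)|\le|\log\Psi_a(-t^2)-\log\Psi_b(-t^2)|\le\vartheta t^2+C_1t^2(C_1Rt^2)^L.$$
For all other $t$ the difference is at most $1\le(2C_1Rt^2)^L$.

By Fourier inversion, the two densities differ everywhere by at most $C\zeta$, where $\zeta=\vartheta+(CLR)^L$. Both labels have mean zero and variance at most $1+\sigma^2$. Integrate over $|y|\le\zeta^{-1/3}$ and use Chebyshev's inequality outside this interval. The total variation distance is at most $C\zeta^{2/3}$.

### B.3 The features do not help

Place the padding in positions 1 and 2. Among the other positions, choose $3k$ disjoint blocks of size $M=\lfloor(n-2)/(3k)\rfloor$. Place each remaining nonzero coefficient at a uniformly random position of its own block.

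Consider one block, with coefficient $\alpha$ satisfying $\alpha^2\le R$. Let $Y\in\mathbb R^N$ be $\alpha$ times the chosen feature column, plus the noise vector. Compare the joint law of the block and $Y$ with the product of their marginals.

The likelihood ratio is an average of $M$ terms, one for each column. Under the product law and given $Y$, these terms are independent with mean one. Writing $p(y\mid x)$ for the $\mathcal N(\alpha x,\sigma^2)$ density, the $\chi^2$ divergence is at most
$$\frac1M\Big(\mathbb E_X\int\frac{p(y\mid X)^2}{\mathbb E_{X'}p(y\mid X')}\,dy\Big)^N\le\frac1M\Big(\mathbb Ee^{\alpha^2(X-X')^2/\sigma^2}\Big)^N\le\frac{e^{CNR}}M.$$
The first inequality is Jensen's. The second uses sub-Gaussianity and $R\le c$.

The full data set is a function of this pair and of independent variables. We may therefore replace the chosen column in the labels by an unobserved independent copy, at a total variation cost of at most $(e^{CNR}/M)^{1/2}$. Do this for every block, under both hypotheses.

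After these replacements, the label minus its padding contribution is independent of all observed features. By Section B.2, the total variation distance between the original two mixtures is at most
$$6k\,(e^{CNR}/M)^{1/2}+CN\zeta^{2/3}.$$
This is less than $4/5$ if $n\ge Ck^4$ and $N\le c\min\{(\log n)/R,\ \zeta^{-2/3}\}$. No test then succeeds with probability $9/10$ under both hypotheses. $\square$

## C Proofs of Theorem 3.1 and Corollary 3.2 (General features)

### C.1 Useful Lemmas

The sets $\Lambda_L$ increase with $L$ and contain $1$. Hence $1\le H(L)\le1+\log L$ and $ck^{1/3}\le L_k\le k$. Also $K(tL)\ge tK(L)$ for integers $t\ge1$.

**Lemma C.1.** *If $X$ is not Gaussian, there are constants $\nu$ and $c$ such that any $\nu$ consecutive sufficiently large integers include a $j$ with $|\gamma_j|\ge c^j$. Consequently $L_k=o(k)$.*

*Proof.* Let $r=\max_m|\beta_m|$, and suppose $\nu$ distinct values of $\beta_m$ have modulus $r$. Their Vandermonde matrix is invertible. So among any $\nu$ consecutive integers, some $j$ has $|\sum_{|\beta_m|=r}\beta_m^j|\ge cr^j$. The other terms in (3) sum to $o(r^j)$, which proves the first claim.

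For large such $j$ we have $|\kappa_{2j}|\ge1$. Thus $H(L)\to\infty$, and $L_k=o(k)$. $\square$

**Lemma C.2.** *Condition (i) holds for $\Lambda_L$ with $\delta=c/(He^{2H})$, where $H=H(L)$.*

*Proof.* Let $\mathcal E=\Lambda_L-1$, so that $\sum_{\mu\in\mathcal E\setminus\{0\}}1/\mu\le H$. Suppose $p(x)=\sum_{\lambda\in\mathcal E}c_\lambda x^\lambda$ has $\|p\|_{[0,1]}=1$, and put $\alpha=1/(2H)$. The function
$$\Big(\sum_{\lambda\in\mathcal E}\frac{c_\lambda}{s+\lambda}\Big)\prod_{\mu\in\mathcal E}\frac{s+\mu}{s-\mu-2\alpha}$$
is analytic on $\operatorname{Re}s\le\alpha$ and vanishes at infinity. On the boundary line, the product has modulus one and the sum equals $\int_0^1p(x)x^{s-1}dx$. The function is therefore bounded by $1/\alpha$ on the half-plane. Evaluating it at $s=-\lambda$ gives
$$|c_\lambda|\le2H(2\lambda+1)\prod_{\mu\ne\lambda}\frac{\lambda+\mu+2\alpha}{|\mu-\lambda|}.$$

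Let $\lambda\ge1$. The factors with $\mu\le2\lambda$ have product at most $(3\lambda+1)^{2\lambda}/(\lambda!)^2\le C^\lambda$. Since $\sum_{\mu\in\mathcal E,\,\mu>2\lambda}1/(\mu-\lambda)\le H+1$, the other factors have product at most $e^{(2\lambda+2\alpha)(H+1)}$. Hence $|c_\lambda|\le H(Ce^{2H})^\lambda$.

For small $c$, it follows that $|p(x)-p(0)|\le1/4$ on $[0,\delta]$. Thus $1\le\|p\|_{[\delta,1]}+1/2$. $\square$

### C.2 Lower bound in Theorem 3.1

Take $t=\lceil C_2\log k\rceil$ and $L=\lfloor(L_k-1)/t\rfloor$, so that $K(L)\le k/t$. Apply Proposition 2.4 with $\Lambda=\Lambda_L$, $\vartheta=e^{-L}$ and $\delta$ from Lemma C.2. We have $LR\le CH(L)K(L)/k\le C/C_2$. For large $C_2$ the hypotheses hold and $CLR\le1/e$. Letting $n\to\infty$ gives $\log N^*\ge2L/3-C\ge cL_k/\log k$. $\square$

### C.3 Upper bound in Theorem 3.1

We use the Turán–Nazarov inequality (Nazarov, 1993). Let $E(t)=\sum_{i=1}^Bc_ie^{\lambda_it}$ with real $\lambda_i$, and let $S$ be a subset of an interval $I$ with positive measure. Then
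$$\|E\|_I\le e^{|I|\max_i|\lambda_i|}\,(C|I|/|S|)^{B-1}\,\|E\|_S\tag{6}$$
for an absolute constant $C$. Counting zeros in order to apply (6) to discrete data is an idea of Friedland and Yomdin (2013).

Let $L=t_\varepsilon L_k$, where the integer $t_\varepsilon$ is chosen at the end. For large $k$, Lemma C.1 gives $k\ge2L$. Assume $\Delta\le\exp(-C_3L\log^2L)$ with $C_3$ large. By (1), it suffices to prove $|d_k(w)-d_k(v)|<\varepsilon$.

Call the positive numbers $La_i$ and $Lb_i$ nodes, and let $\sum^\pm$ give them signs $+$ and $-$ respectively. The nodes sum to at most $2L$. On a small fixed disc about zero we have $|\Psi_b|\ge1/2$, so Lemma A.1 gives $|\log(\Psi_a/\Psi_b)|\le C\sqrt\Delta$ there. By Cauchy's estimate,
$$\Big|\gamma_j\sum\nolimits^\pm x^j\Big|\le(CL)^j\sqrt\Delta\qquad(j\ge1).\tag{7}$$

**High powers of the large nodes.** At most $B=4L$ nodes are at least $1/2$. For a large constant $A$, define
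$$E(t)=\sum\nolimits^\pm_{x\ge1/2}x^t,\qquad J=\lceil AL\log L\rceil,\qquad I=[J,J+\nu(2B+2)].$$
By Lemma C.1, $I$ contains $2B+2$ integers $j$ with $|\gamma_j|\ge c^j$. The nodes below $1/2$ contribute at most $4L2^{-J}$ to the corresponding power sums. If $C_3$ is large in terms of $A$, then (7) gives $|E(j)|<\zeta:=5L2^{-J}$ at each of these integers.

A nonzero real exponential sum with at most $B+1$ terms has at most $B$ real zeros. So $|E(t)|=\zeta$ has at most $2B$ solutions, and $|E|<\zeta$ throughout one of the $2B+1$ gaps between our integers. That gap has length at least one. By (6),
$$\|E\|_I\le e^{CL\log L}2^{-J},$$
with $C$ independent of $A$.

**Low powers of the large nodes.** Choose $x_*\in[1,2]$ at distance at least $1/(10L)$ from every node. Call a node *large* if it exceeds $x_*$, and *small* otherwise.

Fix $0\le j\le L$. Consider the function equal to $z^{j-J}$ for $\operatorname{Re}z>x_*$ and to zero for $\operatorname{Re}z<x_*$. It is analytic and bounded by one on the discs of radius $1/(20L)$ around the nodes in $[1/2,L]$. Let $Q$ interpolate it at the distinct nodes in this interval, so that $\deg Q<B$.

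Hermite's contour formula bounds the divided differences by $B(20L)^B$. By Newton's formula, the coefficients of $Q$ have absolute sum at most $e^{CL\log L}$. Since $\sum^\pm_{x\ge1/2}x^JQ(x)$ is the corresponding combination of $E(J),\dots,E(J+B-1)$, a large $A$ gives
$$\Big|\sum\nolimits^\pm_{\rm large}x^j\Big|=\Big|\sum\nolimits^\pm_{x\ge1/2}x^JQ(x)\Big|\le L^{-L}.$$
The case $j=0$ shows that the two vectors have equally many large nodes. For $j\in\Lambda_L$ we have $|\gamma_j|\ge e^{-L}/(2L)!$, so (7) also gives
$$\Big|\sum\nolimits^\pm_{\rm small}x^j\Big|\le2L^{-L}\qquad(j\in\Lambda_L).\tag{8}$$

**Complex powers of the small nodes.** The function $Z(s)=\sum^\pm_{\rm small}(x/2)^{1+s}$ is analytic and bounded by $L$ on $\operatorname{Re}s\ge0$. Let $\mathcal E'=(\Lambda_L-1)\setminus\{0\}$, and put
$$\mathcal B(s)=\prod_{\lambda\in\mathcal E'}\frac{\lambda-s}{\lambda+s}.$$
Let $\mathcal B_\lambda$ omit the factor indexed by $\lambda$. Comparing with the product over $\{1,\dots,L\}$ gives
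$$|\mathcal B_\lambda(\lambda)|\ge\frac{(\lambda!)^2(L-\lambda)!}{(L+\lambda)!}\ge9^{-L}.$$
By (8), the function $Z_0=\sum_{\lambda\in\mathcal E'}Z(\lambda)\mathcal B_\lambda/\mathcal B_\lambda(\lambda)$ is bounded by $L^{-2}$ on the half-plane when $L$ is large. The difference $Z-Z_0$ vanishes on $\mathcal E'$, so the maximum principle gives $|Z-Z_0|\le(L+1)|\mathcal B|$.

For real $\theta$,
$$|\mathcal B(1+i\theta)|\le\exp\Big(-2\sum_{\lambda\in\mathcal E'}\frac{\lambda}{(\lambda+1)^2+\theta^2}\Big)\le C(1+|\theta|)^2e^{-2H(L)}.$$
The last step holds because the nonnegative differences $1/\lambda-\lambda/((\lambda+1)^2+\theta^2)$, summed over all $\lambda\ge1$, total at most $\log(1+|\theta|)+C$. Returning to the original scale,
$$\Big|\sum\nolimits^\pm_{\rm small}(x/L)^{2+i\theta}\Big|\le\frac{C(1+|\theta|)^2}{K(L)}.\tag{9}$$

**Conclusion.** Let $\eta=\varepsilon^2/8$. Fix a smooth $\varphi$ that equals $x$ on $[0,1]$, is constant on $[2,\infty)$, and satisfies $\min\{x,1\}\le\varphi(x)\le\min\{x,1+\eta\}$. As a function of $\log x$, the ratio $(x-\varphi(x))/x^2$ is a Schwartz function. Hence
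$$\varphi(x)=x-\int x^{2+i\theta}q(\theta)\,d\theta$$
for a Schwartz function $q$ depending only on $\varepsilon$.

Put $\lambda=\max\{a_{k+1},\eta/k\}\le1/k$ and $f(a)=\lambda\varphi(a/\lambda)$. Since $k\ge2L$, the function $f$ is constant on $[1/L,\infty)$, so the large nodes cancel. By (8) with $j=1$ and (9),
$$\Big|\sum_if(a_i)-\sum_if(b_i)\Big|\le2L^{-L}+\frac{C_\varepsilon}{\lambda K(L)}\le2L^{-L}+\frac{C_\varepsilon}{\eta\, t_\varepsilon}.$$
This is less than $\varepsilon^2/2$ for large $t_\varepsilon$. On the other hand,
$$\sum_if(a_i)\ge k\lambda-\eta+d_k(w)^2,\qquad\sum_if(b_i)\le k\lambda+\eta+d_k(v)^2.$$
Therefore $d_k(w)^2-d_k(v)^2<\varepsilon^2$. Exchanging $v$ and $w$ gives $|d_k(w)-d_k(v)|<\varepsilon$. $\square$

### C.4 Proof of Corollary 3.2

**Part (a).** For finitely supported $X$, the zeros of $\mathbb Ee^{tX}$ lie in a vertical strip, because an extreme atom dominates outside it. The function $\psi$ has order at most $1/2$ and is not a polynomial, so it has infinitely many zeros. Each $\beta_m$ equals $-t^{-2}$ for a zero $t$ in the strip. Thus $\arg\beta_m\to0$.

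Let $r_1>r_2>\cdots$ be the distinct moduli of the $\beta_m$, and write
$$\sum_m\beta_m^j=\sum_lr_l^jV_l(j),\qquad V_l(z)=\sum_{|\beta_m|=r_l}e^{iz\arg\beta_m}.$$
Fix $\eta>0$, and choose $l_0$ such that $|\arg\beta_m|\le\eta$ whenever $|\beta_m|=r_{l_0}$. Then $|V_{l_0}(z)|\le V_{l_0}(0)e^{\eta|z|}$. By Jensen's formula, the positive integer zeros of $V_{l_0}$ have upper density at most $e\eta$.

For each $l$, the upper density of $\{j:0<|V_l(j)|\le c'\}$ tends to zero with $c'$. Indeed, the vectors $(e^{ij\arg\beta_m})_{|\beta_m|=r_l}$ equidistribute in the closed group they generate, which is a finite union of translates of a torus. On each translate the sum of the coordinates is real analytic. It therefore either vanishes identically or has a zero set of measure zero.

For small $c'$, the following thus holds for all $j$ outside a set of upper density at most $4\eta$. There is a first $l\le l_0$ with $V_l(j)\ne0$, and it satisfies $|V_l(j)|>c'$. The smaller moduli contribute $o(r_l^j)$, so (3) gives $|\kappa_{2j}|\ge1$ for all large such $j$.

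Since $\eta$ was arbitrary, $\{j:|\kappa_{2j}|\ge1\}$ has density one. Hence $H(L)\sim\log L$ and $L_k=k^{1/3+o(1)}$.

**Part (b).** Let $X$ have density $1+\alpha\,\mathrm{He}_{2q}(x)$ with respect to the standard Gaussian. Here $\mathrm{He}_{2q}$ is the monic Hermite polynomial, and $\alpha>0$ is small enough that the density is positive. Then
$$\mathbb Ee^{tX}=e^{t^2/2}(1+\alpha t^{2q}),$$
so $X$ is sub-Gaussian with variance one. For $j\ge2$, the cumulant $\kappa_{2j}$ vanishes unless $j=qm$, in which case $|\kappa_{2j}|=(2qm)!\,\alpha^m/m\to\infty$. Thus $H(L)=q^{-1}\log L+O(1)$ and $L_k\asymp k^{q/(q+2)}$.

Theorem 3.1 completes both parts. $\square$
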